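# Sharp Convergence Rates for Distributionally Robust Equilibrium Problems with Private Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns convex games in which each player minimizes its worst expected loss over a set of distributions defined by $q$ moments, and estimates the moments from its own sample of size $N$. Sun and Xu established exponential convergence of the equilibria of the sampled game, but these equilibria depend on the data of all players. We determine what can be achieved when the samples are private and the players, who share a random seed, hold a conversation with at most $K$ possible transcripts. We assume continuous losses, compact support and decision sets, and true moments in a compact subset of the interior of the moment space. The worst case expected Nash gap can then be made of order $N^{-1/4}$ without communication, $N^{-1/2}(\ln N)^{3/2}$ with one bit, and $N^{-1/2}(1+K^{-1/q}\sqrt{\ln N})$ for $K\ge3$. For each $q\geq 2$, a single two-player polynomial game shows that all these rates are optimal. In that game, no consistent scheme with bounded $K$ converges exponentially at every tolerance and every true distribution. For $q=1$ the optimal rates are the same, except that the third formula also covers $K=2$.

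**Key Words.** Robust Nash equilibrium, moment conditions, minimax lower bound, communication, Hex theorem

## 1 Introduction

Consider a game in which player $i=1,\dots,m$ solves

$$\min_{y_i\in Y_i}\ \max_{P\in\mathcal P_i(\mu)}\ \mathbb E_P[f_i(y_i,y_{-i},\xi)]. \tag{1.1}$$

Here $y_{-i}$ collects the decisions of the other players, and the set of distributions $\mathcal P_i(\mu)$ is determined by a vector $\mu\in\mathbb R^q$ of moments of the random vector $\xi$. The moments are unknown, and each player estimates them from a sample of size $N$.

Robust games go back to Aghassi and Bertsimas [1]. Sun and Xu [16, Section 5] study the continuous model (1.1), in which every player builds its own distributional set from data. Their Theorem 5.1 states that an equilibrium $y^N$ of the sampled game approaches the true equilibrium set $Y^*$, with

$$\mathrm{Prob}(d(y^N,Y^*)\ge\epsilon)\le\alpha e^{-\beta N} \tag{1.2}$$

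for each $\epsilon>0$ and large $N$, where $\alpha,\beta>0$ depend on $\epsilon$. The model is developed further by Liu et al [12]. Pantazis et al [13] treat Wasserstein balls built from individual samples.

The decision $y_i^N$ depends on the data of player $i$'s rivals. The natural strengthening of (1.2) is therefore a result for players who keep their data and exchange little or nothing. We determine how far such a strengthening can go. The question differs from the communication complexity of Nash equilibria [2, 9], where the losses themselves are private. Here everyone knows the losses, and the players hold slightly different estimates of the same parameter.

The closest earlier work concerns agreement on a statistical estimate. Impagliazzo et al [11] obtain agreement without communication by rounding to a randomly shifted grid, and prove a lower bound for estimating a coin bias. Parada et al [14] use such rounding to coordinate players in a bandit problem. Dixon et al [7] show that an estimate of $q$ coin biases can be confined with high probability to a list of $q+1$ values, and not to a shorter list; see also Chase et al [4]. Davies et al [6] obtain agreement by sending the color of a lattice point, using a number of bits proportional to $q$. These results suggest that a nearly parametric rate needs at least $q+1$ possible messages. We show that, for the expected gap and with a shared seed, two messages suffice for every $q$.

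Specifically, for $N\ge2$ and $K\geq 1$ let

$$r_q(N,K):=\begin{cases}N^{-1/4},& K=1,\\ N^{-1/2}(\ln N)^{3/2},& K=2\text{ and }q\ge2,\\ N^{-1/2}\big(1+K^{-1/q}\sqrt{\ln N}\big),&\text{otherwise.}\end{cases} \tag{1.3}$$

Our contributions are as follows.

- For every game satisfying the compactness, convexity and interiority conditions of Assumption 2.1, an expected Nash gap of order $r_q(N,K)$ is achieved when the players share a seed and one of them announces one of $K$ symbols (Theorem 3.1).
- For each $q$, we give one polynomial game in which no protocol with $K$ transcripts has a smaller order of worst case expected gap, for any $N$ and $K$ (Theorem 4.1). Interaction and shared randomness are allowed. Thus $\frac q2\log_2\ln N+O(1)$ bits are sufficient, and in general necessary, for the rate $N^{-1/2}$ of pooled data. Without a shared seed, any $K\le q$ loses a power of $N$ against that rate.
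- In the same game with $q\ge2$, every consistent scheme with bounded $K$ violates (1.2) at one explicit distribution (Theorem 4.2). Any $K=K_N\to\infty$ restores (1.2) under Assumption 2.1 (Proposition 3.2).

The case $K=1$ adapts the arguments of [11], and the upper bound for $K\ge q+1$ uses standard partitions like those in [6, 7]. To our knowledge, the upper bounds for $2\le K\le q$ and the matching lower bounds for $K\ge2$ are new.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms, and $d(y,A)$ for the Euclidean distance from $y$ to a set $A$. Powers and integer parts of vectors are taken componentwise.

## 2 Equilibrium problem with private samples

### 2.1 Definition of the problem

Let $\Xi$ be the support set of $\xi$, let $\psi:\Xi\to\mathbb R^q$, and let $\mathcal K_i\subset\mathbb R^q$ be nonempty closed convex cones. Among the probability measures on $\Xi$, define

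$$\mathcal P_i(\mu):=\{P:\ \mathbb E_P[\psi(\xi)]-\mu\in\mathcal K_i\}.$$

This covers equality, inequality and semidefinite moment conditions, and lets different players use different moments. The true distribution is only known to have its moment vector $\mu=\mathbb E[\psi(\xi)]$ in a given set $M$.

**Assumption 2.1**

*(a) $\Xi$ is a compact subset of a Euclidean space, $\psi$ is continuous, and $M$ is a nonempty compact subset of the interior of $\mathrm{conv}\,\psi(\Xi)$.*

*(b) Each $Y_i\subset\mathbb R^{n_i}$ is nonempty, convex and compact. Each $f_i$ is continuous on $Y\times\Xi$, where $Y:=Y_1\times\dots\times Y_m$, and is convex in $y_i$.*

Let $B$ be a bound on all $|f_i|$, and put $v_i(y,\mu):=\max_{P\in\mathcal P_i(\mu)}\mathbb E_P[f_i(y,\xi)]$. This function is continuous in $y$ and convex in $y_i$, so the equilibrium set $Y^*(\mu)$ of (1.1) is nonempty [15, Theorem 1]. The *Nash gap* is

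$$\Delta(y,\mu):=\sum_{i=1}^m\Big(v_i(y,\mu)-\min_{y_i'\in Y_i}v_i(y_i',y_{-i},\mu)\Big).$$

It is continuous in $y$, lies in $[0,2mB]$, and vanishes exactly on $Y^*(\mu)$. We use the gap for uniform rates because $Y^*(\mu)$ may jump as $\mu$ varies, as it does in Example 4.1.

### 2.2 Protocols and minimax risk

Player $i$ observes a sample $S_i$ of size $N$. All $mN$ observations are independent and follow the true distribution. The players also see a common random seed $U$, independent of the data. They hold a public conversation with transcript $T$, and then choose decisions $\hat y=(\hat y_1,\dots,\hat y_m)$.

**Definition 2.1** *A $K$-protocol is a rule for which $T\in\{1,\dots,K\}$ and*

$$\mathrm{Prob}\big(T=t,\ \hat y\in A_1\times\dots\times A_m\mid U=u,S_1,\dots,S_m\big)=\prod_{i=1}^m\kappa_{i,t}(u,S_i;A_i), \tag{2.4}$$

*where the $\kappa_{i,t}$ are measurable kernels of total mass at most one.*

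Every interactive conversation with at most $K$ possible transcripts has this form, even if the players also use private coins. Indeed, $\kappa_{i,t}$ is the probability that player $i$ sends its own messages in $t$, in response to the earlier ones, and then decides in $A_i$. Thus $K=1$ means no communication, and $b$ bits correspond to $K=2^b$. We assume that the players follow the protocol, and we do not restrict computation.

The *minimax risk* of the game is

$$\mathcal R(N,K):=\inf_{K\text{-protocols}}\ \sup\ \mathbb E[\Delta(\hat y,\mu)],$$

where the supremum is over all true distributions with $\mu\in M$.

### 2.3 Dependence on the moments

The following standard estimate plays the role of the total variation bound in [16, Proposition 4.1].

**Lemma 2.1** *Under Assumption 2.1, there is $L$ such that $|v_i(y,\mu)-v_i(y,\mu')|\le L\|\mu-\mu'\|_\infty$ for all $i$, $y\in Y$ and $\mu,\mu'\in M$.*

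**Proof.** Choose $\tau>0$ with $M+[-\tau,\tau]^q\subset\mathrm{conv}\,\psi(\Xi)$. Let $s:=\|\mu-\mu'\|_\infty>0$ and $\theta:=s/(s+\tau)$. Take $Q$ with $\mathbb E_Q[\psi]=\mu'+(\tau/s)(\mu'-\mu)$. Then $(1-\theta)\mu+\theta\mathbb E_Q[\psi]=\mu'$, so $P\in\mathcal P_i(\mu)$ implies $(1-\theta)P+\theta Q\in\mathcal P_i(\mu')$. Hence $v_i(y,\mu')\ge v_i(y,\mu)-2B\theta$. By symmetry, $L=2B/\tau$ works. ■

Fix a finite set $M_N\subset M$ such that every point of $M$ is within $1/N$ of $M_N$ in the maximum norm. Let $\mu_i^N$ be a point of $M_N$ nearest, in this norm, to the average of $\psi$ over $S_i$. Ties are always broken in a fixed order. By Hoeffding's inequality, there is $\beta_0>0$ such that

$$\mathrm{Prob}\big(\|\mu_i^N-\mu\|_\infty>s+1/N\big)\le2q\,e^{-\beta_0Ns^2},\qquad s>0. \tag{2.5}$$

In particular, $\mathbb E\|\mu_i^N-\mu\|_\infty=O(N^{-1/2})$. By Lemma 2.1, an equilibrium of the sampled game with sets $\mathcal P_i(\mu_i^N)$ has expected gap $O(N^{-1/2})$. This is the benchmark for pooled data.

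Fix one equilibrium for each point of $M_N$. For $z\in\mathbb R^q$, let $y^*(z)$ be the equilibrium attached to the point of $M_N$ nearest to $z$. Lemma 2.1 gives

$$\Delta(y^*(z),\mu)\le2mL\,(2\|z-\mu\|_\infty+1/N). \tag{2.6}$$

It therefore suffices for the players to agree exactly on a point near $\mu$.

## 3 Convergence analysis

**Theorem 3.1** *Under Assumption 2.1, there is a constant $C$, depending only on $m$, $B$, $M$ and $\psi$, such that*

$$\mathcal R(N,K)\le C\,r_q(N,K)\qquad\text{for all }N\ge2,\ K\ge1.$$

*The bound is attained by a protocol in which only player 1 speaks. For $K\ge q+1$, no seed is needed.*

The theorem says that a single bit raises the exponent from $1/4$ to $1/2$, up to logarithms, for any number of moments and players. We first construct the partitions that determine the message.

### 3.1 Colorings of the moment space

Let $G\subset\mathbb R^q$ be finite and $w>0$. A *$(K,w)$-coloring* of $G$ gives each $x\in G$ one of $K$ colors $c(x)$ and a label $z(x)\in\mathbb R^q$, so that

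$$c(x)=c(x')\ \text{ and }\ \|x-x'\|_\infty\le w\quad\Longrightarrow\quad z(x)=z(x'). \tag{3.7}$$

The *error* of a random coloring is $\max_{x\in G}\mathbb E\|z(x)-x\|_\infty$.

We start with a classical coloring from dimension theory. For $u\in\mathbb R^k$, let $c_0(u)$ be the least $t\in\{0,\dots,k\}$ such that no $\lfloor u_s\rfloor$ is congruent to $t$ modulo $k+1$. It exists because $k$ coordinates exclude at most $k$ residues. Let $n_s(u)$ be the least integer greater than $u_s$ that is congruent to $c_0(u)$, and put $n(u):=(n_1(u),\dots,n_k(u))$.

**Lemma 3.1** *We have $u_s<n_s(u)\le u_s+k$. If $c_0(u)=c_0(u')$ and $\|u-u'\|_\infty\le1$, then $n(u)=n(u')$.*

**Proof.** The integers $\lfloor u_s\rfloor+1,\dots,\lfloor u_s\rfloor+k$ represent every residue except that of $\lfloor u_s\rfloor$, which gives the first claim. For the second, $\lfloor u_s\rfloor$ and $\lfloor u_s'\rfloor$ differ by at most one, and neither is congruent to the common color. The next integer with that residue is therefore the same for both. ■

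**Proposition 3.1** *Let $J$ be the least positive integer such that $G$ has diameter at most $2^Jw$ in the maximum norm. Then $G$ has*

*(i) a random $(2,w)$-coloring with error at most $32q(J+1)w$;*

*(ii) a random $(3,w)$-coloring with error at most $512q^2w$;*

*(iii) for $K\ge q+1$, a deterministic $(K,w)$-coloring with error at most $3qwK^{-1/q}$.*

With at most $q$ colors, some label must in general be used over a large region. In (i) and (ii) we make such regions thin, so that a given point rarely falls into one. Hierarchies of separating walls of this kind are used in finitary and Borel combinatorics [5, 10].

**Proof of Proposition 3.1.** By scaling, we may assume $w=1$.

Parts (i) and (ii). Let $k=1$ in (i) and $k=2$ in (ii). Take independent uniform points $U^1,\dots,U^k$ in $[0,2^J)^q$. For $s\le k$ and $1\le j\le J$, define

$$d_j^s(x):=\min_{1\le\nu\le q}d(x_\nu-U^s_\nu,\,2^j\mathbb Z),\qquad \varphi_s(x):=\max\Big\{0,\ \max_{1\le j\le J}\big(j-d_j^s(x)\big)\Big\}.$$

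Thus $d_j^s(x)$ is the distance from $x$ to the walls of the cubical grid with vertices $U^s+2^j\mathbb Z^q$. The map $\varphi=(\varphi_1,\dots,\varphi_k)$ is 1-Lipschitz in the maximum norm and takes values in $[0,J]^k$.

Put $c(x):=c_0(\varphi(x))$, which uses $k+1$ colors. Let $s$ be the first index minimizing $n_s(\varphi(x))$, and put $j:=n_s(\varphi(x))+1$. If $j\le J$, let

$$z(x):=U^s+2^j\lfloor2^{-j}(x-U^s)\rfloor.$$

If $j>J$, let $z(x)$ be a fixed point $x_0\in G$.

To verify (3.7), suppose $c(x)=c(x')$ and $\|x-x'\|_\infty\le1$. By Lemma 3.1, the two points have the same $s$ and $j$. If $j>J$, both labels are $x_0$. If $j\le J$, then

$$j-d_j^s(x)\le\varphi_s(x)<j-1,$$

so $d_j^s(x)>1$. Hence $x$ and $x'$ lie in the same cube and have the same label.

In either case, Lemma 3.1 gives

$$\|z(x)-x\|_\infty\le2^j\le2^{k+1}\,2^{\min_s\varphi_s(x)}. \tag{3.8}$$

Now fix any $s\le k$. For $1\le j\le J$ and $a\ge0$ we have $\mathrm{Prob}(d_j^s(x)\le a)\le2qa2^{-j}$. Thus, for integers $l\ge1$,

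$$\mathrm{Prob}(\varphi_s(x)\ge l)\le\sum_{j>l}2q(j-l)2^{-j}=4q2^{-l}.$$

The same bound is trivial for $l=0$. By independence,

$$\mathbb E\big[2^{\min_s\varphi_s(x)}\big]\le\sum_{l=0}^J2^{l+1}(4q2^{-l})^k.$$

The sum equals $8q(J+1)$ for $k=1$ and is at most $64q^2$ for $k=2$. Combining this with (3.8) proves (i) and (ii).

Part (iii). If $q+1\le K<2^q$, apply Lemma 3.1 with $k=q$, and take $c=c_0$ and $z(x)=n(x)$. The error is at most $q\le2qK^{-1/q}$.

If $K\ge2^q$, let $p:=\lfloor K^{1/q}\rfloor\geq 2$ and $h:=1/(p-1)$. Take $c(x):=\lfloor x/h\rfloor\bmod p$ and $z(x):=h\lfloor x/h\rfloor$. For points at distance at most one, the integer parts differ by at most $p-1$ in each coordinate, so (3.7) holds. The error is at most $h\le3K^{-1/q}$. ■

### 3.2 The protocols

**Proof of Theorem 3.1.** Let $K\ge2$. By (2.5), we can choose $w=C_0\sqrt{\ln N/N}$ so that

$$\mathrm{Prob}\big(\max_i\|\mu_i^N-\mu\|_\infty>w/4\big)\le2mq/N.$$

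The players use the seed to draw a $(K,w)$-coloring of $M_N$, whose error we denote by $E$. Player 1 announces $t=c(\mu_1^N)$ and plays its component of $y^*(z(\mu_1^N))$. Player $i\ge2$ looks for $x\in M_N$ with $c(x)=t$ and $\|x-\mu_i^N\|_\infty\le w/2$, and plays its component of $y^*(z(x))$. If there is no such $x$, it plays a fixed decision.

Suppose all estimates are within $w/4$ of $\mu$. Then $\mu_1^N$ qualifies as $x$, and every qualifying $x$ is within $w$ of $\mu_1^N$. By (3.7), all players use the same label. Since the coloring is independent of the samples, (2.5) and (2.6) yield

$$\mathbb E[\Delta(\hat y,\mu)]\le C(E+N^{-1/2}).$$

For $K\ge q+1$, use Proposition 3.1 (iii). For $3\le K\le q$, use part (ii) and $K^{1/q}\le2$. For $K=2\le q$, use part (i) and $J=O(\ln N)$. Each case gives the stated rate.

For $K=1$ we use the rounding of [11]. Let $h:=N^{-1/4}$ and let $U$ be uniform on $[0,1)^q$. Player $i$ plays its component of $y^*(z_i)$, where $z_i:=h\lfloor\mu_i^N/h+U\rfloor$. Then $\|z_1-\mu_1^N\|_\infty\le h$ and

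$$\mathrm{Prob}(z_i\ne z_1)\le h^{-1}\mathbb E\|\mu_i^N-\mu_1^N\|_1=O(N^{-1/4}).$$

The claim follows from (2.6) and $\Delta\le2mB$. ■

**Proposition 3.2** *Let Assumption 2.1 hold and $K_N\to\infty$. There are $K_N$-protocols whose decisions satisfy (1.2) for every true distribution with $\mu\in M$ and every $\epsilon>0$.*

**Proof.** Choose subsets of $M$ with at most $K_N$ points and covering radius tending to zero. Player 1 announces the point $z$ of this subset nearest to $\mu_1^N$, and all play $y^*(z)$. By (2.5) and (2.6), the probability that the gap exceeds any fixed positive number is exponentially small. By compactness, $\Delta(\cdot,\mu)$ is bounded away from zero on $\{y\in Y:d(y,Y^*(\mu))\ge\epsilon\}$. ■

## 4 Lower bounds

### 4.1 A polynomial game

**Example 4.1** Let $\xi=(\zeta,\eta)\in\Xi:=[-2,2]^q\times[-1,1]^{2q}$, $\psi(\xi):=\zeta$ and $M:=[-1,1]^q$. There are two players, and both use the set $\{P:\mathbb E_P[\zeta]=\mu\}$. Player $i$ chooses $y_i=(a_i,b_i)\in\mathbb R^q\times\mathbb R^q$ with $\|a_i\|\le1$ and $\|b_i\|_\infty\le2$. The losses are

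$$f_1(y,\xi):=-a_1^T\zeta+b_1^T(b_2^3-\zeta),\qquad f_2(y,\xi):=\eta^T(y_2-y_1).$$

Assumption 2.1 holds. With $g:=b_2^3-\mu$, the gap is a sum of nonnegative terms:

$$\Delta(y,\mu)=\big(\|\mu\|-a_1^T\mu\big)+\sum_{\nu=1}^q\big(2|g_\nu|+b_{1\nu}g_\nu\big)+\|y_1-y_2\|_1. \tag{4.9}$$

We only need the true distributions $P_\mu$, $\mu\in M$, under which $\eta=0$ and the $\zeta_\nu\in\{-2,2\}$ are independent with means $\mu_\nu$.

**Theorem 4.1** *For the game in Example 4.1, there is $c_q>0$ such that the following hold for all $N\ge2$.*

*(i) $\mathcal R(N,K)\ge c_q\,r_q(N,K)$ for every $K\ge1$.*

*(ii) If $K\le q$, every $K$-protocol without a shared seed has worst case expected gap at least $c_qN^{-1/2+1/(32K)}$.*

The game depends on neither $N$ nor $K$. The idea is that $b_1^3$ and $b_2^3$ must both estimate $\mu$. Near $\mu=0$, a small difference between these estimates means a much larger difference between $b_1$ and $b_2$, which (4.9) penalizes. We prove the theorem in Section 4.3.

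### 4.2 Auxiliary results

**Lemma 4.1** *For $y\in Y$ and $\mu\in M$, we have $\|b_2^3-\mu\|_1\le18\Delta(y,\mu)$ and $\|b_1^3-\mu\|_1\le30\Delta(y,\mu)$.*

**Proof.** If $|b_{1\nu}-b_{2\nu}|\ge1/2$, then $|g_\nu|\le9\le18|b_{1\nu}-b_{2\nu}|$. Otherwise, $g_\nu>0$ implies $b_{2\nu}>-1$ and $b_{1\nu}>-3/2$, so $2|g_\nu|+b_{1\nu}g_\nu\ge|g_\nu|/2$. The case $g_\nu<0$ is symmetric. Summing over $\nu$ gives the first inequality. The second follows from $\|b_1^3-b_2^3\|_1\le12\|b_1-b_2\|_1$. ■

Write $\mathrm{Prob}_\mu$ and $\mathbb E_\mu$ when the true distribution is $P_\mu$, and add a superscript $u$ when conditioning on the seed.

For one coordinate of one observation, the likelihood ratio of $P_{\mu'}$ to $P_\mu$ has second moment $1+(\mu'_\nu-\mu_\nu)^2/(4-\mu_\nu^2)$ under $P_\mu$. By the Cauchy–Schwarz inequality, every $[0,1]$-valued function $F$ of $N$ observations therefore satisfies

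$$\mathbb E_\mu[F]\ge(\mathbb E_{\mu'}[F])^2\,e^{-N\|\mu-\mu'\|^2/3},\qquad\mu,\mu'\in M. \tag{4.10}$$

The next lemma combines (4.10) with the cut-and-paste property of communication protocols (see [3]). If one transcript serves two nearby distributions, the players may interpret it differently.

**Lemma 4.2** *Fix a protocol and a seed $u$. Let $\mu,\mu',\mu''\in M$ satisfy $\|\mu'-\mu\|\le\rho$ and $\|\mu''-\mu\|\le\rho$. Suppose that, for some $t$,*

$$\mathrm{Prob}^u_{\mu'}(T=t,\ \hat y\in A_1\times A_2)\ge p,\qquad \mathrm{Prob}^u_{\mu''}(T=t,\ \hat y\in B_1\times B_2)\ge p.$$

*Then*

$$\mathrm{Prob}^u_\mu\big(\hat y\in(A_1\times B_2)\cup(B_1\times A_2)\big)\ge p^2e^{-N\rho^2}.$$

**Proof.** Put $\alpha_i:=\mathbb E_\mu[\kappa_{i,t}(u,S_i;A_i)]$ and $\beta_i:=\mathbb E_\mu[\kappa_{i,t}(u,S_i;B_i)]$. By (2.4), independence of the samples and (4.10), both $\alpha_1\alpha_2$ and $\beta_1\beta_2$ are at least $p^2e^{-2N\rho^2/3}$. The probability in question is at least $\max\{\alpha_1\beta_2,\beta_1\alpha_2\}\ge(\alpha_1\alpha_2\beta_1\beta_2)^{1/2}$. ■

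**Lemma 4.3** (Hex theorem, Gale [8]). *If $\{1,\dots,l\}^K$ is colored with $K$ colors, then two opposite faces are joined by a path of one color whose consecutive points are at distance one in the maximum norm.*

### 4.3 Optimality of the rates

**Proof of Theorem 4.1.** Fix a $K$-protocol, write $\hat y_i=(a_i,b_i)$, and put $R:=\sup_{\mu\in M}\mathbb E_\mu[\Delta(\hat y,\mu)]$. Let $e_1$ be the first unit vector, and set

$$w:=\sqrt{\frac{\ln N}{32qN}},\qquad\text{so that}\qquad e^{-Nqw^2}=N^{-1/32}.$$

**Step 1: $R\ge N^{-1/2}/288$ for every $K$.** Let $\mu':=N^{-1/2}e_1$, and consider the event $e_1^Tb_2^3>N^{-1/2}/2$. If it has probability at least $1/2$ under $\mu'$, then (4.10), applied to all $2N$ observations, gives it probability at least $e^{-2/3}/4>1/8$ under $\mu=0$. So under one of the two distributions, $\|b_2^3-\mu\|_1\ge N^{-1/2}/2$ with probability at least $1/8$. Lemma 4.1 proves the claim.

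By Step 1, and by decreasing $c_q$, we may assume from now on that $N$ exceeds a threshold depending only on $q$.

**Step 2: $R\ge N^{-1/4}/16$ for $K=1$.** Append to the seed an independent $\theta$, uniform on $[-1/2,1/2]$. Let $\sigma_i:=1$ if $e_1^Ta_i>\theta$, and $\sigma_i:=-1$ otherwise. Given $\hat y$, the signs differ with probability at most $\|a_1-a_2\|_1$. For $\mu=se_1$, (4.9) therefore gives

$$R\ge\tfrac12|s|\,\mathrm{Prob}_{se_1}(s\sigma_1<0)+\mathrm{Prob}_{se_1}(\sigma_1\ne\sigma_2). \tag{4.11}$$

Condition on the seed $u$, and average the right hand side over $s\in[-h,h]$, where $h:=N^{-1/4}$. The function $p(s):=\mathrm{Prob}^u_{se_1}(\sigma_1=1)$ is a polynomial. If it never equals $1/2$ on $[-h,h]$, it stays on one side of $1/2$, and the average of the first term is at least $h/16$.

Otherwise $p(s_0)=1/2$ for some $s_0\in[-h,h]$. By (4.10), both $p(s)$ and $1-p(s)$ are at least $e^{-1/3}/4>1/6$ when $|s-s_0|\le N^{-1/2}$. Given the seed, the two signs are independent, so they differ with probability at least $1/6$ for these $s$. The average of the second term is then at least $N^{-1/2}/(12h)=h/12$. Integrating over $u$ proves the claim.

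**Step 3: $R\ge c_qK^{-1/q}\sqrt{\ln N/N}$ for every $K$.** By Step 1, we may assume $K\le(\ln N)^{q/2}$. Put $n:=\lceil(4K)^{1/q}\rceil\le5K^{1/q}$ and $s:=w/n$. Suppose, for a contradiction, that $R\le s/720$.

Choose distinct points $\mu^1,\dots,\mu^{4K}$ in $s\{0,\dots,n-1\}^q$, and let

$$A^l:=\{(a,b):\ \|b^3-\mu^l\|_\infty\le s/3\}.$$

By Lemma 4.1 and Markov's inequality, $\mathrm{Prob}_{\mu^l}(\hat y\notin A^l\times A^l)\le90R/s\le1/8$. Call $l$ *bad* for a seed if this probability, conditioned on the seed, exceeds $1/2$. The expected number of bad indices is at most $K$. Hence, with probability at least $1/2$ over the seed, at least $2K$ indices are not bad.

Fix such a seed $u$. Each index $l$ that is not bad has a transcript $t$ with

$$\mathrm{Prob}^u_{\mu^l}(T=t,\ \hat y\in A^l\times A^l)\ge1/(2K).$$

Two indices $l\ne l'$ must share their transcript. Apply Lemma 4.2 with $\mu=0$ and $\rho=\sqrt q\,w$. Under $\mathrm{Prob}_0^u$, one player decides in $A^l$ and the other in $A^{l'}$ with probability at least $(2K)^{-2}N^{-1/32}$.

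On this event, $\|b_1^3-b_2^3\|_\infty\ge s/3$, while $\|b_i^3\|_\infty\le w$ for $i=1,2$. The mean value theorem gives $\|b_1-b_2\|_\infty\ge s/(9w^{2/3})$. By (4.9),

$$R\ge\frac{s\,N^{-1/32}}{72K^2w^{2/3}}.$$

Since $K\le(\ln N)^{q/2}$ and $w^{-2/3}\ge(N/\ln N)^{1/3}$, this exceeds $s/720$ for large $N$, a contradiction. Thus $R>s/720\ge wK^{-1/q}/3600$.

**Step 4: from a protocol to a coloring.** It remains to prove (i) for $K=2\le q$, and (ii) for $2\le K\le q$. Let $2\le K\le q$. We may assume $R\le N^{-11/24}$, since otherwise both bounds hold for large $N$.

Now let $n$ be the largest power of two not exceeding $N^{1/(32K)}$, and put

$$G:=w\{0,\dots,n-1\}^K\times\{0\}^{q-K}.$$

Then $|G|\le N^{1/32}$, and $G\subset[0,N^{-1/4}]^q$ for large $N$. Let $\pi$ be the projection onto this cube. In each coordinate, the map $b\mapsto\pi(b^3)$ is Lipschitz with modulus $3N^{-1/6}$.

Append to the seed an independent $V$, uniform on $[0,1)^q$, and define

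$$Z_i:=N^{-1/2}\big\lfloor N^{1/2}\pi(b_i^3)+V\big\rfloor.$$

For $\mu\in G$, Lemma 4.1 and (4.9) give

$$\|Z_2-\mu\|_\infty\le18\Delta(\hat y,\mu)+N^{-1/2},\qquad \mathrm{Prob}_\mu(Z_1\ne Z_2)\le3N^{1/3}R\le3N^{-1/8}. \tag{4.12}$$

Call a seed $u$ *good* if

$$\mathrm{Prob}^u_\mu(Z_1\ne Z_2)\le6N^{-3/32}\qquad\text{for all }\mu\in G. \tag{4.13}$$

Summing the second bound in (4.12) over $G$ and using Markov's inequality, we see that the seed is good with probability at least $1/2$.

Fix a good seed. For each $\mu\in G$, choose a transcript $c(\mu)$ that has probability at least $1/K$ under $\mathrm{Prob}^u_\mu$. Given this transcript, $Z_1$ and $Z_2$ are independent by (2.4). By (4.13), they agree with conditional probability at least $3/4$ for large $N$. Their conditional laws $p$ and $p'$ thus satisfy

$$\tfrac34\le\sum_zp_zp_z'\le\max_z\sqrt{p_zp_z'}\ \sum_z\sqrt{p_zp_z'}\le\max_z\sqrt{p_zp_z'}.$$

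So there is a point $z(\mu)$ with

$$\mathrm{Prob}^u_\mu\big(T=c(\mu),\ Z_1=Z_2=z(\mu)\big)\ge1/(2K). \tag{4.14}$$

We claim that $(c,z)$ is a $(K,w)$-coloring of $G$. Suppose $c(\mu)=c(\mu')$ and $\|\mu-\mu'\|_\infty\le w$, but $z(\mu)\ne z(\mu')$. Lemma 4.2, with $\mu''=\mu$ and $\rho=\sqrt q\,w$, gives

$$\mathrm{Prob}^u_\mu(Z_1\ne Z_2)\ge(2K)^{-2}N^{-1/32}.$$

For large $N$ this contradicts (4.13), which proves the claim. Moreover, (4.12) and (4.14) imply

$$\|z(\mu)-\mu\|_\infty\le N^{-1/2}+36K\,\mathbb E^u_\mu[\Delta(\hat y,\mu)],\qquad\mu\in G. \tag{4.15}$$

**Step 5: the extra logarithm for $K=2$.** Fix a good seed and $l\in\{2,4,8,\dots,n\}$. Divide $G$ into $(n/l)^2$ blocks of $l\times l$ points. By Lemma 4.3, each block is crossed by a path of one color. By (3.7), $z$ is constant along this path.

One coordinate of the path takes $l$ values spaced by $w$. At most $l/2$ of these values lie at distance less than $lw/4$ from any fixed number. Each block therefore contains at least $l/2$ points with $\|z(\mu)-\mu\|_\infty\ge lw/4$. Such points make up a fraction at least $1/(2l)$ of $G$.

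For every $x\ge0$ we have $x\ge\sum_l(lw/8)\,\mathbf 1\{x\ge lw/4\}$, where the sum is over these dyadic $l$. Hence

$$\frac1{|G|}\sum_{\mu\in G}\|z(\mu)-\mu\|_\infty\ge\frac{w\log_2n}{16}.$$

Averaging (4.15) over $G$ and integrating over the good seeds, we obtain

$$R\ge\frac1{144}\Big(\frac{w\log_2n}{16}-N^{-1/2}\Big)\ge c_qN^{-1/2}(\ln N)^{3/2}$$

for large $N$. Together with Steps 1–3, this proves (i).

**Step 6: protocols without a seed.** The case $K=1$ is covered by Step 2. For $2\le K\le q$, the seed in Step 4 now consists only of $V$, which does not affect $\hat y$. So $\mathbb E_\mu^u[\Delta(\hat y,\mu)]\le R$ for every $u$ and $\mu$.

Fix a good seed and apply Lemma 4.3 to all of $G$. The label is constant on the resulting path, so one of its endpoints satisfies $\|z(\mu)-\mu\|_\infty\ge(n-1)w/2$. Since $n>N^{1/(32K)}/2$, (4.15) gives (ii). ■

**Corollary 4.1** *In Example 4.1, $\mathcal R(N,K_N)=O(N^{-1/2})$ if and only if $\log_2K_N\ge\frac q2\log_2\ln N-O(1)$. This condition is sufficient for every game satisfying Assumption 2.1.*

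**Proof.** Combine Theorems 3.1 and 4.1 with (1.3). ■

### 4.4 Exponential convergence

Finally, we return to (1.2), where the true distribution is fixed and no uniformity is required. The next theorem shows that the condition $K_N\to\infty$ in Proposition 3.2 cannot be replaced by any fixed $K$.

**Theorem 4.2** *Consider Example 4.1 with $q\ge2$, and fix $K$. Let $\hat y^N$ be produced by $K$-protocols such that $d(\hat y^N,Y^*(\mu))\to0$ in probability under $P_\mu$ for every $\mu\in M\setminus\{0\}$. Then*

$$\lim_{N\to\infty}\frac1N\ln\mathrm{Prob}_0\Big(d(\hat y^N,Y^*(0))\ge\frac1{K+1}\Big)=0.$$

**Proof.** Put $\epsilon:=1/(K+1)$. Take equally spaced unit vectors $x^0,\dots,x^K$ in a two-dimensional subspace. Their mutual distances are at least $2\sin(\pi\epsilon)\ge4\epsilon$. Let $A^l:=\{(a,b):\|a-x^l\|\le\epsilon\}$, and fix $\rho\in(0,1]$.

By (4.9), every equilibrium at $\mu=\rho x^l$ has $a_1=a_2=x^l$. Hence, for large $N$,

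$$\sum_{l=0}^K\mathrm{Prob}_{\rho x^l}(\hat y^N\notin A^l\times A^l)\le\tfrac14.$$

With probability at least $1/2$ over the seed, all $K+1$ of these probabilities, conditioned on the seed, are at most $1/2$. For such a seed $u$, each $l$ has a transcript $t$ with

$$\mathrm{Prob}^u_{\rho x^l}(T=t,\ \hat y^N\in A^l\times A^l)\ge1/(2K).$$

Two indices share their transcript. Applying Lemma 4.2 at $\mu=0$ and integrating over the seed gives

$$\mathrm{Prob}_0(\|a_1-a_2\|\ge2\epsilon)\ge\frac{e^{-N\rho^2}}{8K^2}.$$

Every point of $Y^*(0)$ has $a_1=a_2$, so on this event $d(\hat y^N,Y^*(0))\ge\epsilon$. The lower limit of the expression in the theorem is therefore at least $-\rho^2$, and its upper limit is at most zero. Letting $\rho\downarrow0$ proves the theorem. ■

## References

[1] M. Aghassi and D. Bertsimas, Robust game theory, *Mathematical Programming*, Vol. 107, pp. 231-273, 2006.

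[2] Y. Babichenko and A. Rubinstein, Communication complexity of approximate Nash equilibria, *Proceedings of the 49th ACM Symposium on Theory of Computing*, 2017.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, An information statistics approach to data stream and communication complexity, *Journal of Computer and System Sciences*, Vol. 68, pp. 702-732, 2004.

[4] Z. Chase, S. Moran and A. Yehudayoff, Replicability and stability in learning, arXiv:2304.03757, 2023.

[5] C. Conley, S. Jackson, A. Marks, B. Seward and R. Tucker-Drob, Borel asymptotic dimension and hyperfinite equivalence relations, *Duke Mathematical Journal*, Vol. 172, 2023.

[6] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos and D. Alistarh, New bounds for distributed mean estimation and variance reduction, *International Conference on Learning Representations*, 2021.

[7] P. Dixon, A. Pavan, J. Vander Woude and N. V. Vinodchandran, List and certificate complexities in replicable learning, arXiv:2304.02240, 2023.

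[8] D. Gale, The game of Hex and the Brouwer fixed-point theorem, *American Mathematical Monthly*, Vol. 86, pp. 818-827, 1979.

[9] S. Hart and Y. Mansour, How long to equilibrium? The communication complexity of uncoupled equilibrium procedures, *Games and Economic Behavior*, Vol. 69, pp. 107-126, 2010.

[10] A. E. Holroyd, O. Schramm and D. B. Wilson, Finitary coloring, *Annals of Probability*, Vol. 45, pp. 2867-2898, 2017.

[11] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell, Reproducibility in learning, *Proceedings of the 54th ACM Symposium on Theory of Computing*, 2022.

[12] Y. Liu, H. Xu, S.-J. S. Yang and J. Zhang, Distributionally robust equilibrium for continuous games: Nash and Stackelberg models, *European Journal of Operational Research*, Vol. 265, pp. 631-643, 2018.

[13] G. Pantazis, B. Franci and S. Grammatico, On data-driven Wasserstein distributionally robust Nash equilibrium problems with heterogeneous uncertainty, arXiv:2312.03573, 2023.

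[14] R. Parada, C. Zhao and W. Chang, Coordinating the unknown Lipschitz constant in multiplayer bandits, arXiv:2608.10526, 2026.

[15] J. B. Rosen, Existence and uniqueness of equilibrium points for concave N-person games, *Econometrica*, Vol. 33, pp. 520-534, 1965.

[16] H. Sun and H. Xu, Asymptotic convergence analysis for distributional robust optimization and equilibrium problems, preprint, May 2, 2013. A revised version appeared in *Mathematics of Operations Research*, Vol. 41, pp. 377-401, 2016. Statement numbers refer to the preprint.
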